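\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\UU}{\mathbb U}
\newcommand{\ud}{\,\mathrm d}
\renewcommand{\P}{\mathbb P}
\newcommand{\Vd}{V_{\mathrm{det}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example}{Example}

\begin{document}

\title{SEQUENTIAL ESTIMATION OF A RANDOM VECTOR\\
WITH CONTROL AND DISCRETIONARY STOPPING}
\author{Claude}
\date{Autonomous unpublished manuscript}
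\maketitle

\begin{abstract}
\noindent
A random vector in $\R^d$ is observed in white noise through a bounded matrix, which is
chosen in feedback form and at a running cost until the observer decides to stop. For
$d=1$, least-squares loss and superquadratic cost, Ekstr\"om and Karatzas showed that
``full-bang'' control is optimal and ends the experiment fastest. We extend their theorem
to all dimensions in two ways. (i) For independent components, additive loss, bounded
total power and superquadratic cost, it is optimal to observe the components one after
another at full power, even though all their linear combinations are available. For
least-squares loss and finite positive variances, this policy has the stochastically
smallest duration among all optimal policies. (ii) For general priors and losses,
subject to growth and moment conditions, deterministic controls are optimal up to an
explicit factor $\kappa\in[1,d]$. This factor is best possible for every non-degenerate
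cost of control.
\end{abstract}

\section{Introduction and Summary}

Suppose that several unknown quantities have to be estimated with one noisy instrument.
At each moment we decide which combinations of them to measure, and with what intensity.
Measurements are costly, so we must also decide when we have seen enough.
{\it How should the instrument be steered, and how much is gained by letting the data
steer it?}

\smallskip
We model the unknown quantities by a random vector $X$ in $\R^d$ with prior distribution
$\mu$, and observe
\begin{equation}\label{Y}
Y(t)=\int_0^t U(s)X\ud s+W(t),\qquad 0\le t<\infty .
\end{equation}
Here $W(\cdot)$ is a Brownian motion in $\R^m$, independent of $X$. The control $U(\cdot)$
is adapted to the observations and takes values in a bounded set $\UU$ of $m\times d$
matrices. At a stopping time $\tau$ we announce an estimate $D$, and we wish to minimize
\begin{equation}\label{cost}
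\E\Big[\phi(X-D)+\int_0^\tau h\big(U(t)\big)\ud t\Big].
\end{equation}

\textsc{Ekstr\"om \& Karatzas} \cite{EK} solved this problem for $d=m=1$, $\UU=(0,1]$,
$\phi(x)=x^2$ and priors with sub-Gaussian tails. If $u_0$ minimizes $h(u)/u^2$, then the
constant control $u_0$ is optimal; if $u_0=1$, it also gives the fastest termination.
Their proof rests on the fact that a scalar control merely changes the clock. This fact
is lost when $d\ge2$. The control then determines what is learned, and it can make
independent components dependent under the posterior.

\subsection{Preview}

Section \ref{sec2} sets up the model. We assume throughout that $\phi$ is continuous,
coercive and of polynomial growth, that $\mu$ has the corresponding moment, that $h$ is
bounded, that information is never arbitrarily cheap, and that no direction is invisible
to all controls. Sections \ref{sec3} and \ref{sec4} compare an arbitrary policy with
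problems of pure stopping. The following results are then proved in section \ref{sec5}.

\smallskip\noindent
{\it Independent components} (Theorem \ref{thmA}). Let the loss be a sum over the
components. Suppose that $X_i$ can be observed by itself at the price $c_i$ per unit of
information, and that $h(U)\ge\sum_ic_i|Ue_i|^2$ on $\UU$. Then it is optimal to solve the
$d$ scalar problems one after another, each at constant intensity. The condition on $h$
is necessary for this to hold for all product priors.

\smallskip\noindent
{\it General priors} (Theorem \ref{thmB}). Let $\K$ be the closed convex hull of the
matrices $U^\top U/h(U)$, $U\in\UU$, and put
\begin{equation}\label{kappa}
\kappa:=\min\big\{\lambda>0:\ \text{there is }Q\in\K\text{ with }Q'\preceq\lambda Q
\text{ for all }Q'\in\K\big\},
\end{equation}
where $\preceq$ is the order of quadratic forms. Then $1\le\kappa\le d$. Deterministic
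controls, combined with sequential stopping, achieve the minimal cost up to the factor
$\kappa$. For {\it each} pair $(\UU,h)$ this factor is sharp, already for least squares.
We also determine exactly when a given constant control is optimal for all priors.

\smallskip\noindent
{\it Fastest termination} (Theorem \ref{thmC}). In the first setting, suppose that each
component is observed at full power, that the loss is least-squares, and that the
variances are positive. Then the duration $\tau^*$ of our policy, and the duration $\tau$
of any optimal policy, satisfy
\[
\P^*(\tau^*>t)\le\P^U(\tau>t),\qquad 0\le t<\infty .
\]
This is the most delicate point, since optimal policies that mix the components do exist.
We show that mixing can occur only between components unbounded in both directions, and
only before either of them has been observed long enough for stopping to be possible.

\smallskip
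For $d=1$ we have $\kappa=1$, and each of the two settings recovers the results of
\cite[Section 5]{EK}, for more general losses and priors. Section \ref{sec6} gives
examples. We do not identify the optimal feedback control for a general dependent prior
when $\kappa>1$.

\subsection{Related Work}

The scalar least-squares problem without control is analyzed in \cite{EKV}. The closest
successor to \cite{EK} that we know of is by \textsc{Campbell, Gaitsgori \& Groenewald}
\cite{CGG}. They treat a scalar two-point prior with general running costs and a class of
classification losses, and find that a constant control is optimal whenever the price of
information has a minimizer. In several dimensions, \cite{EW} studies testing and
detection without control, and \cite{LMS} studies the allocation of attention under
Gaussian priors, for which the posterior covariance does not depend on the observed values.

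Several of our tools are borrowed. The change of clock comes from \cite{EK}. The device of
conditioning on all components but one, and then adding up the energies, belongs to the
tradition of \textsc{Assouad}'s lemma. \textsc{Arias-Castro, Cand\`es \& Davenport}
\cite{ACD} use it to bound from below, up to constants, the error of adaptive linear
measurements of a sparse vector. \textsc{De Heide} \cite{dH} proves exact additivity of
expected sample sizes for testing in independent Gaussian streams, where each observation
comes from a single stream. The bound $\kappa\le d$ is the determinant argument of
\textsc{Kiefer \& Wolfowitz} \cite{KW}, and the two-stage policy in our proof of sharpness
is in the spirit of \textsc{Chernoff} \cite{Ch}.

\section{The Model}\label{sec2}

We use a weak formulation, as in \cite{EK}. Let $X,\xi,Y(\cdot)$ be the coordinates on
$\R^d\times[0,1]\times C([0,\infty);\R^m)$. Under $\P$ they are independent, with
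distributions $\mu$, the uniform law and Wiener measure. The variable $\xi$ allows the
observer to randomize. Let $\mathbb F=(\F(t))$ and $\mathbb G=(\G(t))$ be the
right-continuous filtrations generated by $(\xi,Y)$ and by $(X,\xi,Y)$. Null sets are
adjoined when stochastic calculus requires it.

A {\it control} is a bounded, $\mathbb F$-progressively measurable process $U(\cdot)$ of
$m\times d$ matrices. We put
\[
A(t):=\int_0^tU^\top(s)U(s)\ud s,\qquad Z(t):=\int_0^tU^\top(s)\ud Y(s),
\]
and let $\P^U$ be the probability measure with
\begin{equation}\label{density}
\frac{\mathrm d\P^U}{\mathrm d\P}\Big|_{\G(t)}
=\exp\Big(X^\top Z(t)-\tfrac12X^\top A(t)X\Big),\qquad 0\le t<\infty .
\end{equation}
Expectations $\E$ refer to $\P^U$. By the \textsc{Girsanov} theorem, \eqref{Y} holds with
a $(\P^U,\mathbb G)$-Brownian motion $W$, so that
\begin{equation}\label{ZM}
Z=AX+M,\qquad M:=\int_0^\cdot U^\top\mathrm dW,\qquad\langle M_i,M_j\rangle=A_{ij}.
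\end{equation}
We write $\P^U_x$ for the measure that corresponds to the prior $\delta_x$.

A {\it policy} $(U,\tau,D)$ consists of a control, a $\P^U$-a.s.\ finite stopping time
$\tau$ of $\mathbb F$, and an $\F(\tau)$-measurable vector $D$. If we append rows to $U$,
or alter $U$ after $\tau$, the joint law of $X$, $\xi$ and the original observations up to
$\tau$ does not change.

\subsection{The Problem}

We call the pair $(\mu,\phi)$ {\it admissible} if $\phi:\R^d\to[0,\infty)$ is continuous,
$\phi(x)\to\infty$ as $|x|\to\infty$, and for some $C,p>0$
\[
\phi(x)\le C(1+|x|^p),\qquad\int|x|^p\mu(\mathrm dx)<\infty .
\]
{\it Least squares} means $\phi(x)=|x|^2$ and $p=2$.

Fix a bounded Borel set $\UU$ of $m\times d$ matrices and a bounded Borel function
$h:\UU\to(0,\infty)$. Our standing non-degeneracy assumption is that
\[
\K=\overline{\mathrm{conv}}\,\big\{U^\top U/h(U):U\in\UU\big\}
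\quad\text{is bounded and contains a positive definite matrix.}
\]
By compactness, the minimum in \eqref{kappa} is then attained, at a positive definite $Q$.

Let $V$ be the infimum of \eqref{cost} over policies whose control takes values in $\UU$.
Let $\Vd$ be the infimum over those policies whose control is, moreover, a deterministic
function of time. In both cases $\tau$ and $D$ may depend on the observations.

\subsection{Two Superquadratic Conditions}

The condition $h(u)/u^2\ge h(u_0)/u_0^2$ of \cite{EK} has two extensions to matrices. For
the first, let $e_1,\dots,e_d$ be the standard basis, and suppose that $\UU$ contains
matrices $U_1,\dots,U_d$ which observe single components:
\begin{equation}\label{axes}
U_i^\top U_i=a_i\,e_ie_i^\top\quad\text{with }a_i>0;\qquad c_i:=h(U_i)/a_i .
\end{equation}
The condition is then
\begin{equation}\label{SQ1}
h(U)\ge\sum_{i=1}^dc_i\,|Ue_i|^2,\qquad U\in\UU .
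\end{equation}
The second extension is the case $\lambda=1$ of the following condition on a matrix
$U_0\in\UU$:
\begin{equation}\label{SQ2}
\frac{U^\top U}{h(U)}\preceq\lambda\,\frac{U_0^\top U_0}{h(U_0)},\qquad U\in\UU .
\end{equation}

\begin{example}[Bounded total power]
Write $|U|^2=\tr(U^\top U)$. Take $\UU=\{0<|U|\le1\}$ and $h(U)=g(|U|)$, where
$g(u)\ge g(1)u^2$ on $(0,1]$. Then \eqref{axes} and \eqref{SQ1} hold with $a_i=1$ and
$c_i=g(1)$.
\end{example}

\section{Filtering and Stopping}\label{sec3}

Let $\mu_{A,z}$ be the probability measure proportional to
$\exp(x^\top z-\frac12x^\top Ax)\,\mu(\mathrm dx)$. For every a.s.\ finite stopping time
$\sigma$ of $\mathbb F$,
\begin{equation}\label{bayes}
\P^U\big(X\in\cdot\,\big|\,\F(\sigma)\big)=\mu_{A(\sigma),Z(\sigma)} .
\end{equation}
For bounded $\sigma$ this is the \textsc{Bayes} rule applied to \eqref{density}. The
general case follows by restriction to the events $\{\sigma\le n\}$.

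Now let $\mu=\mu^1\otimes\dots\otimes\mu^d$, and let $\mathbb F^i$ be the right-continuous
enlargement of $\mathbb F$ by $(X_j)_{j\ne i}$. Put
\begin{equation}\label{Zi}
Z^i:=Z_i-\sum_{j\ne i}A_{ij}X_j=A_{ii}X_i+M_i .
\end{equation}
The density \eqref{density} is the product of $\exp(X_iZ^i-\frac12X_i^2A_{ii})$ and an
$\mathbb F^i$-adapted factor, and $X_i$ is $\P$-independent of $\mathbb F^i$. Hence
\begin{equation}\label{bayesi}
\P^U\big(X_i\in\cdot\,\big|\,\F^i(\sigma)\big)=\mu^i_{A_{ii}(\sigma),Z^i(\sigma)} .
\end{equation}

We shall also use a {\it substitution principle}, which follows from the equivalence in
\eqref{density} and \textsc{Fubini}'s theorem. If a property of $(X,\xi,Y|_{[0,n]})$ holds
$\P^U$-a.s., then for almost every $(\xi,Y|_{[0,n]})$ it holds with $X$ replaced by
$\mu$-almost any $x$. When $\mu$ is a product, we may also replace just one component.
The null sets for $(\xi,Y|_{[0,n]})$ are the same under $\P$, $\P^U$ and every $\P^U_x$.

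\subsection{The Problem without Control}

Fix an admissible pair $(\mu,\phi)$, a positive definite matrix $Q$ and a number $c>0$.
Suppose that we observe
\begin{equation}\label{S}
S(s)=sQX+Q^{1/2}B(s),\qquad 0\le s<\infty,
\end{equation}
where $B$ is a standard Brownian motion independent of $X$. This is the process $Z$ of a
constant control with $U^\top U=Q$. Define
\begin{equation}\label{v}
r(s,z):=\min_{a}\int\phi(x-a)\,\mu_{sQ,z}(\mathrm dx),\qquad
v(Q,c):=\inf_\rho\E\big[r(\rho,S(\rho))+c\rho\big],
\end{equation}
where $\rho$ ranges over the stopping times of $S$, and the cost is infinite on
$\{\rho=\infty\}$. A measurable choice of the minimizer $a$ is called a {\it Bayes estimate}.

\begin{lemma}\label{exist}
Problem \eqref{v} has a smallest optimal stopping time $\rho^*=\rho^*(S)$.
\end{lemma}

\begin{proof}
Use the norm $\int(1+|x|^p)\ud|\nu|$ on measures. Along a convergent sequence of
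probability measures $\nu$, the functions $a\mapsto\int\phi(x-a)\,\nu(\mathrm dx)$
converge locally uniformly and are uniformly coercive. Their minimum is therefore attained
and continuous in $\nu$. The map $(s,z)\mapsto\mu_{sQ,z}$ is continuous for $s>0$.

For $f=1$ and $f=1+|x|^p$, the process
$\int f(x)\exp(x^\top S(s)-\frac s2x^\top Qx)\,\mu(\mathrm dx)$ is a martingale under the
reference measure $\P$. It tends to $\int f\ud\mu$ as $s\downarrow0$, by backward
martingale convergence and \textsc{Blumenthal}'s law. By \textsc{Scheff\'e}'s lemma,
$\mu_{sQ,S(s)}\to\mu$ in norm. Thus $r(s,S(s))+cs$ is a.s.\ continuous on $[0,\infty)$; it
is also non-negative and tends to infinity.

Let $\Delta(\rho)\ge0$ be the cost of $\rho$ minus $v(Q,c)$. Then
$\Delta(\rho\vee\rho')+\Delta(\rho\wedge\rho')=\Delta(\rho)+\Delta(\rho')$. If
$\Delta(\rho_n)\le2^{-n}$, \textsc{Fatou}'s lemma gives
$\Delta(\sup_{k\ge n}\rho_k)\le2^{1-n}$ and then $\Delta(\limsup_n\rho_n)=0$. In the same
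way, optimal times are closed under minima and decreasing limits, so their essential
infimum is optimal.
\end{proof}

\subsection{Time-Change}

We need to change the clock in two situations.
\begin{itemize}
\item[(a)] $A(t)=\Gamma(t)Q$ for a scalar process $\Gamma$. We then set
$(X',Z',M',\mathbb F'):=(X,Z,M,\mathbb F)$.
\item[(b)] $\mu$ is a product. We then fix $i$ and set $\Gamma:=A_{ii}$, $Q:=1$ and
$(X',Z',M',\mathbb F'):=(X_i,Z^i,M_i,\mathbb F^i)$.
\end{itemize}
In the next statement, $r$, $v$ and $\rho^*$ refer to the law of $X'$ and to an admissible
loss $\phi$ for $X'$.

\begin{proposition}\label{clock}
In either situation, suppose that $\Gamma(\infty)=\infty$. Then $Z'(t)=S(\Gamma(t))$, where
$S(s)=sQX'+Q^{1/2}B(s)$ and $B$ is a Brownian motion independent of $X$. For every finite
$\mathbb F$-stopping time $\tau$ and every $\F(\tau)$-measurable $D'$,
\begin{equation}\label{chain}
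\E\big[\phi(X'-D')+c\,\Gamma(\tau)\big]\ \ge\
\E\big[r\big(\Gamma(\tau),Z'(\tau)\big)+c\,\Gamma(\tau)\big]\ \ge\ v(Q,c).
\end{equation}
If the second inequality is an equality, the law of $(S,\Gamma(\tau))$ is a mixture of laws
of pairs $(S,\rho)$ with $\rho$ optimal in \eqref{v}. In particular,
$\Gamma(\tau)\ge\rho^*(S)$ a.s.
\end{proposition}

\begin{proof}
We have $Z'=\Gamma QX'+M'$ and $\langle M'\rangle=\Gamma Q$. Let
$T(s):=\inf\{t:\Gamma(t)>s\}$. By the \textsc{Dambis--Dubins--Schwarz} theorem and
\textsc{L\'evy}'s characterization \cite{KS}, the process $B(s):=Q^{-1/2}M'(T(s))$ is a
Brownian motion for $(\G(T(s)))$, and $M'=Q^{1/2}B(\Gamma)$. This gives the representation
of $Z'$. The first inequality follows from \eqref{bayes} or \eqref{bayesi}.

Put $\mathcal H(s):=\F'(T(s))$. Given $\mathcal H(s)$, the law of $X'$ depends only on
$(s,S(s))$, and the future increments of $B$ are independent of $X'$ and $\mathcal H(s)$.
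So $\mathcal H(s)$ is conditionally independent of the whole path $S$, given $S|_{[0,s]}$.
Also $\{\Gamma(\tau)\le s\}=\{\tau\le T(s)\}\in\mathcal H(s)$. It follows that the
conditional distribution function $F(s):=\P^U(\Gamma(\tau)\le s\,|\,S)$ is adapted to the
augmented filtration of $S$.

Its quantiles $\rho_q:=\inf\{s:F(s)\ge q\}$, $0<q<1$, are therefore stopping times of $S$,
and the law of $(S,\Gamma(\tau))$ is the average over $q$ of the laws of $(S,\rho_q)$. This
is the usual representation of a randomized stopping time, cf.\ \cite{BC}. It gives the
second inequality, with equality only if almost every $\rho_q$ is optimal.
\end{proof}

\subsection{Compulsory Stopping}\label{sec33}

In this subsection $d=1$, $Q=1$, the loss is least-squares, and $\mu$ has finite positive
variance. The {\it states} are $(0,0)$ and the points of $(0,\infty)\times\R$. Let $G(s,z)$
and $H(s,z)$ be the mean and variance of $\mu_{s,z}$. For $s>0$ they are smooth, and
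$\partial_zG=H>0$.

We recall some standard facts, cf.\ \cite{EKV,EK}. With $N$ the innovation Brownian motion,
we have $\mathrm dS=G\ud s+\mathrm dN$. The posterior mean $G(s,S(s))$ is an $L^2$-bounded
martingale with differential $H\ud N$. Hence, starting from a state $(s,z)$, the
{\it excess cost} of waiting for a further stopping time $\rho$, compared with stopping at
once, is
\begin{equation}\label{excess}
\E_{s,z}\int_s^{s+\rho}\big(c-H^2(u,S(u))\big)\ud u,\qquad\text{where}\quad
\E_{s,z}\int_s^\infty H^2(u,S(u))\ud u\le H(s,z).
\end{equation}
By the theory of Markovian optimal stopping \cite{ElK,PS}, $\rho^*$ is the first entry time
of $(s,S(s))$ into the set $\mathcal D$ of states at which all excess costs are
non-negative. Put
\begin{equation}\label{s0}
s^\circ:=\inf\{s:(s,z)\in\mathcal D\text{ for some }z\}<\infty .
\end{equation}
Then $\rho^*$ is a function of $(S(s))_{s\ge s^\circ}$.

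The next lemma constrains {\it every} optimal stopping time. Its second part is a strict
form of the monotonicity in time established in \cite{EV,EKV}.

\begin{lemma}\label{barrier}
Let $\rho$ be an optimal stopping time.
\begin{itemize}
\item[(i)] If $b:=\sup\supp\mu<\infty$, there is a constant $C$ such that, a.s.,
$S(s)-bs\le C$ for all $s\le\rho$.
\item[(ii)] If $\supp\mu$ is unbounded in both directions and $s_1>s^\circ$, there is a
smooth function $\chi$ on $[s_1,\infty)$ such that, a.s., $S(s)\ne\chi(s)$ whenever
$s_1\le s<\rho$.
\end{itemize}
Neither $C$ nor $\chi$ depends on $\rho$.
\end{lemma}

\begin{proof}
Call a state {\it compulsory} if every stopping time that is not a.s.\ zero has strictly
positive excess cost there. Let $\sigma$ be a stopping time at which the state is
compulsory on $\{\sigma<\infty\}$. Then $\rho\le\sigma$ a.s.; otherwise $\rho\wedge\sigma$
would be strictly better than $\rho$, by the strong Markov property.

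\smallskip
(i) By translation we may take $b=0$. It suffices to find $C>1$ such that all the states
$(s,C)$ are compulsory. For $z\ge C-1$, the density of $\mu_{s,z}$ with respect to
$\mu_{0,C-1}$ is non-decreasing on $(-\infty,0]$. Therefore
\[
G^2(s,z)+H(s,z)=\int x^2\mu_{s,z}(\mathrm dx)\le\int x^2\mu_{0,C-1}(\mathrm dx)=:\varepsilon^2 ,
\]
and $\varepsilon\to0$ as $C\to\infty$, because $0$ is the top of the support.

Start from $(s,C)$. Let $\theta$ be the time needed to leave $(C-1,C+1)$, and let $\rho'$
be any stopping time. By \eqref{excess}, the excess cost of $\rho'$ is at least
\[
(c-\varepsilon^4)\,\E_{s,C}[\rho'\wedge\theta]-\varepsilon^2\,\P_{s,C}(\rho'>\theta).
\]
\textsc{It\^o}'s formula for $(S-C)^2$ gives
$\P_{s,C}(\rho'>\theta)\le(1+2\varepsilon)\,\E_{s,C}[\rho'\wedge\theta]$. It remains to take
$C$ so large that $\varepsilon^4+\varepsilon^2(1+2\varepsilon)<c$.

\smallskip
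(ii) For $s>0$ the map $G(s,\cdot)$ is now a smooth increasing bijection of $\R$. Define
$\chi_x(s)$ by $G(s,\chi_x(s))=x$, and put $\Psi(s,x):=H(s,\chi_x(s))$. The logarithmic
derivative in $s$ of the density of $\mu_{s,\chi_x(s)}$ has the form $-q/2$, with $q$ a
monic quadratic polynomial. Since mass and mean do not vary with $s$, this polynomial is
orthogonal to the affine functions. Hence
\begin{equation}\label{strict}
\partial_s\Psi(s,x)=-\frac12\int y^2q(y)\,\mu_{s,\chi_x(s)}(\mathrm dy)
=-\frac12\int q^2(y)\,\mu_{s,\chi_x(s)}(\mathrm dy)<0,
\end{equation}
as the support has more than two points.

Choose $(s_0,z_0)\in\mathcal D$ with $s_0<s_1$, and put $x:=G(s_0,z_0)$ and $\chi:=\chi_x$.
It suffices to show that $(s,\chi(s))$ is compulsory for every $s>s_0$. Start either from
this state or from $(s_0,z_0)$. Write the posterior mean as $x+\beta(\theta)$, where
$\theta$ is its quadratic variation and $\beta$ is a Brownian motion, on an extended space
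if necessary. As a function of $\theta$, the time coordinate solves
\[
\sigma'(\theta)=\Psi^{-2}\big(\sigma(\theta),x+\beta(\theta)\big),\qquad\theta>0,
\]
up to explosion. Denote it by $\sigma_1$ for the initial value $s$, and by $\sigma_0$ for
the initial value $s_0$.

The equation is locally Lipschitz in $\sigma>0$, so $\sigma_1$ is a non-anticipating
functional of $\beta$. An integrable stopping time for the problem started at
$(s,\chi(s))$ thus corresponds to a stopping time $\vartheta$ of $\beta$ that precedes the
explosion of $\sigma_1$. Its excess cost is $\E[c(\sigma_1(\vartheta)-s)-\vartheta]$, and
$\E\vartheta<\infty$ by \eqref{excess}. Non-integrable times have infinite excess cost.

Use the same functional $\vartheta$ of $\beta$ in the problem started at $(s_0,z_0)$.
Solutions driven by the same $\beta$ cannot meet, so $\sigma_0<\sigma_1$ until $\sigma_1$
explodes. Then $\sigma_0'<\sigma_1'$ by \eqref{strict}. Since $(s_0,z_0)\in\mathcal D$, we get
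\[
0\le\E\big[c(\sigma_0(\vartheta)-s_0)-\vartheta\big]
<\E\big[c(\sigma_1(\vartheta)-s)-\vartheta\big],
\]
unless $\vartheta=0$ a.s.
\end{proof}

\section{Reformulation}\label{sec4}

We now derive two lower bounds, valid for all policies whether or not the control takes
values in $\UU$. For the first, we complete the observations until they carry information
in fixed proportions. We write $\|\cdot\|$ for the operator norm.

\begin{proposition}\label{complete}
Let $(\mu,\phi)$ be admissible, $Q$ positive definite and $c>0$. For a policy $(U,\tau,D)$,
put $\Gamma(\tau):=\int_0^\tau\|U(t)Q^{-1/2}\|^2\ud t$. Then
\[
\E\big[\phi(X-D)+c\,\Gamma(\tau)\big]\ge v(Q,c).
\]
In the case of equality, $\Gamma(\tau)$ is stochastically at least as large as $\rho^*$.
\end{proposition}

\begin{proof}
Let $\gamma(t):=\|U(t)Q^{-1/2}\|^2+\mathbf 1_{\{t>\tau\}}$, and append to $U$ the $d$ rows
of $(\gamma Q-U^\top U)^{1/2}$. The new control has $A(t)=Q\int_0^t\gamma(s)\ud s$. Apply
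Proposition \ref{clock} in situation (a).
\end{proof}

For the second bound, let $\mu=\bigotimes_i\mu^i$ and $\phi(x)=\sum_i\phi_i(x_i)$, with each
$(\mu^i,\phi_i)$ admissible. Given $c_i>0$, let $v_i$ and $\rho_i^*$ be the value and the
smallest optimal time of the scalar problem \eqref{v} for $(\mu^i,\phi_i)$, with $Q=1$ and
$c=c_i$.

Given a policy, we append $d$ rows of zeros to its control and then alter it after $\tau$,
so that $U^\top U=I$ there. Then $A_{ii}(\infty)=\infty$, and $A_{ij}$ is constant after
$\tau$ for $i\ne j$. Proposition \ref{clock} in situation (b) provides processes
\begin{equation}\label{Si}
S_i(s)=sX_i+B_i(s),\qquad Z^i=S_i(A_{ii}),\qquad M_i=B_i(A_{ii}).
\end{equation}
Adding the inequalities \eqref{chain} over $i$ proves the following.

\begin{proposition}\label{reveal}
Every policy satisfies
\begin{equation}\label{sum}
\E\Big[\phi(X-D)+\sum_ic_iA_{ii}(\tau)\Big]\ge\sum_iv_i .
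\end{equation}
In the case of equality, both inequalities in \eqref{chain} are equalities for each $i$,
and $A_{ii}(\tau)\ge\rho_i^*(S_i)$ a.s.
\end{proposition}

\subsection{The Case of Equality}

The Brownian motions $B_i$ are built from the same noise, and need not be independent even
when \eqref{sum} is an equality. The times $\rho^*_i(S_i)$ are independent nonetheless. Let
$s_i^\circ$ be the time \eqref{s0} for the $i$-th scalar problem.

\begin{proposition}\label{rigid}
Let the loss be least-squares, and let each $\mu^i$ have finite positive variance. Suppose
that a policy attains equality in \eqref{sum}. Then:
\begin{itemize}
\item[(i)] if $X_i$ is bounded above or below, then $A_{ij}\equiv0$ a.s.\ for all $j\ne i$;
\item[(ii)] for all $j\ne i$, a.s., $A_{ij}(t)=0$ whenever $A_{ii}(t)>s_i^\circ$;
\item[(iii)] the random variables $\rho_1^*(S_1),\dots,\rho_d^*(S_d)$ are independent.
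\end{itemize}
\end{proposition}

\begin{proof}
By the last part of Proposition \ref{clock}, the conclusions of Lemma \ref{barrier} hold
for each pair $(S_i,A_{ii}(\tau))$.

\smallskip\noindent
{\it Step 1: $A(\tau)$ is diagonal.} Equality in the first half of \eqref{chain} means that
\[
D_i=\E[X_i\,|\,\F^i(\tau)]
=G_i\Big(A_{ii}(\tau),\,Z_i(\tau)-\sum_{j\ne i}A_{ij}(\tau)X_j\Big).
\]
By substitution on the events $\{\tau<n\}$, this holds with $\mu$-almost any $x$ in place of
$X$. On $\{A_{ii}(\tau)>0\}$ the function $G_i(A_{ii}(\tau),\cdot)$ is strictly increasing,
so $\sum_{j\ne i}A_{ij}(\tau)x_j$ has zero variance under $\mu$. This forces
$A_{ij}(\tau)=0$ for $j\neq i$. On $\{A_{ii}(\tau)=0\}$ the same holds because
$A(\tau)\succeq0$.

\smallskip\noindent
{\it Step 2: proof of (i).} Suppose that (i) fails for $(i,j)=(1,2)$. We may change the signs
of $X_1$ and $X_2$, along with those of the corresponding columns of $U$. So we may assume
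that $b_1:=\sup\supp\mu^1<\infty$, and that for some $t,\delta>0$ the event
$E:=\{t<\tau,\ A_{12}(t)>\delta\}$ has positive probability.

By Lemma \ref{barrier}(i), substitution and continuity in $x$, we have a.s.
\[
Z_1-A_{11}b_1-\sum_{j\ne1}A_{1j}x_j\le C\quad\text{up to time }\tau,
\quad\text{for all }x\in\supp\mu .
\]
On $E$ this bounds $x_2$ from below, so $b_2:=\inf\supp\mu^2$ is finite. The same lemma
applied to $-X_2$ then gives, after increasing $C$,
\[
Z_2-A_{22}b_2-\sum_{j\ne2}A_{2j}x_j\ge-C\quad\text{up to time }\tau,
\quad\text{for all }x\in\supp\mu .
\]
Choose $x\in\supp\mu$ with $\P^U_x(\tau<\infty)=1$, and put
$\bar x:=(b_1,b_2,x_3,\dots,x_d)\in\supp\mu$. Under $\P^U_{\bar x}$ the process
$\bar M:=Z-A\bar x$ is a martingale with bracket $A$. By equivalence on finite horizons, it
satisfies $\bar M_1\le C$ and $\bar M_2\ge-C$ up to time $\tau$.

We check that $\tau$ is finite under $\P^U_{\bar x}$ as well. When stopped at $\tau$, the
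martingales $\bar M_1$ and $\bar M_2$ are bounded on one side, so they converge and have
finite brackets. The vector $y:=x-\bar x$ vanishes outside its first two entries. Hence the
density
\[
L_n:=\exp\big(y^\top\bar M(\tau\wedge n)-\tfrac12y^\top A(\tau\wedge n)y\big)
\]
of $\P^U_x$ with respect to $\P^U_{\bar x}$ on $\F(\tau\wedge n)$ has a strictly positive
limit $L_\infty$. By \textsc{Fatou}'s lemma,
\[
\int_{\{\tau=\infty\}}L_\infty\ud\P^U_{\bar x}\le\lim_n\P^U_x(\tau>n)=0 .
\]
Thus $\tau<\infty$, and by Step 1 also $A_{12}(\tau)=0$, a.s.\ under $\P^U_{\bar x}$.

Write $\Delta$ for increments over $[t,\tau]$. Since $\Delta A\succeq0$, on $E$ we have
\[
\Delta\langle\bar M_1-\bar M_2\rangle=\Delta A_{11}+\Delta A_{22}-2\Delta A_{12}
\ge-4\Delta A_{12}>4\delta .
\]
On the other hand, $\bar M_1-\bar M_2\le2C$ on $[t,\tau]$, and $\P^U_{\bar x}(E)>0$.
Condition on $\F(t)$ and change the clock. We obtain a Brownian motion that stays below a
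fixed level on $[0,4\delta]$ with probability one, which is impossible.

\smallskip\noindent
{\it Step 3: proof of (ii).} Take again $(i,j)=(1,2)$. By (i), we may assume that $X_1$ and
$X_2$ are both unbounded in both directions. If (ii) fails, there are $t>0$ and
$s_1>s_1^\circ$ such that the event $\{t<\tau,\ A_{12}(t)\ne0,\ A_{11}(t)>s_1\}$ has
positive probability. We argue on this event.

Let $\sigma$ be the first zero of $A_{12}$ after $t$; by Step 1, $\sigma\le\tau$. For
$t\le u<\sigma$,
\begin{equation}\label{CS}
0<A_{12}^2(u)\le\big(A_{11}(\sigma)-A_{11}(u)\big)\big(A_{22}(\sigma)-A_{22}(u)\big).
\end{equation}
In particular $A_{11}(u)<A_{11}(\tau)$. With $\chi$ from Lemma \ref{barrier}(ii), the function
\[
f(u):=Z^1(u)-\chi(A_{11}(u))=(S_1-\chi)(A_{11}(u))
\]
therefore has no zero in $[t,\sigma)$. Now substitute $x_2$ for $X_2$ in \eqref{Zi}. For
$\mu^2$-almost every $x_2$, the function $f+(X_2-x_2)A_{12}$ has no zero in $[t,\sigma)$
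either.

This says that the range of the continuous function $X_2+f/A_{12}$ on $[t,\sigma)$ is a
$\mu^2$-null set. The range is an interval, and $\mu^2$ charges every half-line, so the
range is bounded. By \eqref{CS},
\[
|f(u)|=O\big(|A_{12}(u)|\big)=o\Big(\sqrt{A_{11}(\sigma)-A_{11}(u)}\Big),
\qquad u\uparrow\sigma .
\]
Put $\bar s:=A_{11}(\sigma)$. Since $\chi$ is smooth, we conclude that
$|B_1(\bar s)-B_1(\bar s-\eta)|=o(\sqrt\eta)$ as $\eta\downarrow0$.

A theorem of \textsc{Dvoretzky} \cite{Dv} asserts that, almost surely, a Brownian path
satisfies $\limsup_{\eta\downarrow0}|B(s+\eta)-B(s)|/\sqrt\eta>0$ for {\it all} $s\ge0$
simultaneously. By time reversal, the same is true of left increments at all $s>0$. This
contradiction proves (ii).

\smallskip\noindent
{\it Step 4: proof of (iii).} Let $f_i$ be deterministic step functions of bounded support,
with $f_i$ constant on $[0,s_i^\circ]$. Consider the $\mathbb G$-martingale
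$J:=\sum_i\int_0^\cdot f_i(A_{ii})\ud M_i$. By \eqref{Si}, its terminal value is
$\sum_i\int_0^\infty f_i\ud B_i$.

For $i\ne j$, let
$\sigma_{ij}:=\inf\{t:A_{ii}(t)>s_i^\circ\text{ or }A_{jj}(t)>s_j^\circ\}$. By (ii) and
continuity, $A_{ij}$ vanishes on $[\sigma_{ij},\infty)$. Hence
\[
\int_0^\infty f_i(A_{ii})f_j(A_{jj})\ud A_{ij}=f_i(0)f_j(0)\,A_{ij}(\sigma_{ij})=0 .
\]
So $\langle J\rangle(\infty)=\sum_i\int_0^\infty f_i^2\ud s$ is deterministic, and the
bounded martingale $\exp(\mathrm iJ+\frac12\langle J\rangle)$ yields
\[
\E\Big[\exp\Big(\mathrm i\sum_i\int_0^\infty f_i\ud B_i\Big)\,\Big|\,X\Big]
=\prod_i\exp\Big(-\frac12\int_0^\infty f_i^2\ud s\Big).
\]
Thus the processes $(B_i(s))_{s\ge s_i^\circ}$ are independent of each other and of $X$.
It follows that the processes $(S_i(s))_{s\ge s_i^\circ}$ are independent, and
$\rho_i^*(S_i)$ is a function of the $i$-th of them.
\end{proof}

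\section{Results}\label{sec5}

\subsection{Independent Components}

Assume \eqref{axes}, and use the prices $c_i$ given there. The {\it serial policy} has $d$
phases. In phase $i$ it applies the constant control $U_i$. The increments of $Z_i$ in this
phase, with time multiplied by $a_i$, form a process $S_i$ as in \eqref{S} with $Q=1$. The
phase lasts $\rho_i^*(S_i)/a_i$ units of time, and $D_i$ is the Bayes estimate at its end.
For a product prior the phases are independent. We write $\P^*$ for the resulting measure
and $\tau^*=\sum_i\rho_i^*(S_i)/a_i$ for the total duration.

\begin{theorem}\label{thmA}
Assume \eqref{axes}.
\begin{itemize}
\item[(i)] Suppose that \eqref{SQ1} holds. Let $\mu=\bigotimes_i\mu^i$ and
$\phi(x)=\sum_i\phi_i(x_i)$, with each $(\mu^i,\phi_i)$ admissible. Then the serial policy
is optimal, and $V=\sum_iv_i$.
\item[(ii)] If \eqref{SQ1} fails, then $V<\sum_iv_i$ for least squares and some Gaussian
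product prior.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Phase $i$ has running cost $h(U_i)\rho_i^*/a_i=c_i\rho_i^*$, so the serial policy has
total expected cost $\sum_iv_i$. For any policy, \eqref{SQ1} gives
$\int_0^\tau h(U)\ud t\ge\sum_ic_iA_{ii}(\tau)$. Now apply Proposition \ref{reveal}.

(ii) Take $\mu=N(0,\sigma^2I)$ with $\sigma^4>\max_ic_i$. The posterior covariance is
$(\sigma^{-2}I+A)^{-1}$, so $\rho^*_i$ is the constant $s_i:=c_i^{-1/2}-\sigma^{-2}>0$. Let
$U$ violate \eqref{SQ1}. Apply $U$ for a short time $\varepsilon$, and then each $U_i$ for
the time $(s_i-\varepsilon|Ue_i|^2)/a_i$. The final information matrix is
$\diag(s_i)+\varepsilon R$, where $R$ has zero diagonal. The mean square error is therefore
\[
\tr\big(\diag(c_i^{-1/2})+\varepsilon R\big)^{-1}=\sum_i\sqrt{c_i}+O(\varepsilon^2).
\]
Compared with the serial policy, the error has changed by $O(\varepsilon^2)$, while the
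running cost has decreased by $\varepsilon\big(\sum_ic_i|Ue_i|^2-h(U)\big)>0$.
\end{proof}

\subsection{General Priors}

\begin{theorem}\label{thmB}
The constant $\kappa$ of \eqref{kappa} satisfies $1\le\kappa\le d$, and the following hold.
\begin{itemize}
\item[(i)] For every admissible $(\mu,\phi)$ we have $V\le\Vd\le\kappa V$. If $U_0$
satisfies \eqref{SQ2}, then the constant control $U_0$, stopped optimally, costs at most
$\lambda V$.
\item[(ii)] The constant control $U_0\in\UU$ is optimal for all admissible $(\mu,\phi)$ if,
and only if, \eqref{SQ2} holds with $\lambda=1$.
\item[(iii)] For least squares, $\sup_\mu\Vd(\mu)/V(\mu)=\kappa$, where $\mu$ ranges over
the finitely supported priors other than point masses.
\end{itemize}
\end{theorem}

\begin{proof}
Taking $Q'=Q$ in \eqref{kappa} shows $\kappa\ge1$. If $Q$ maximizes the determinant on $\K$,
the first-order condition reads $\tr(Q^{-1}Q')\le d$ for all $Q'\in\K$. This implies
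$Q'\preceq dQ$, so $\kappa\le d$.

\smallskip
(i) Suppose that $Q$ is positive definite, $c>0$, $\lambda\ge1$, and
$U^\top U/h(U)\preceq\lambda Q/c$ on $\UU$. Then $h(U)\ge(c/\lambda)\|UQ^{-1/2}\|^2$.
Proposition \ref{complete} and $r\ge0$ give
\begin{equation}\label{lower}
V\ge v(Q,c/\lambda)\ge v(Q,c)/\lambda .
\end{equation}
Under \eqref{SQ2} we may take $Q=U_0^\top U_0$ and $c=h(U_0)$. This proves the claim about $U_0$.

In general, fix $\lambda>\kappa$. Approximating a minimizer in \eqref{kappa}, we find a
finite convex combination $Q=\sum_k\theta_kU_{(k)}^\top U_{(k)}/h(U_{(k)})$ with
$U_{(k)}\in\UU$, for which \eqref{lower} holds with $c=1$. Consider the periodic control
which applies each $U_{(k)}$ for the time $\delta\theta_k/h(U_{(k)})$ in every cycle. A
cycle costs $\delta$. Given $X$, the increments of $Z$ over the cycles are independent with
law $N(\delta QX,\delta Q)$.

Interpolate between the ends of the cycles by independent Brownian bridges with covariance
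$Q$, generated from $\xi$. This produces a process $S$ as in \eqref{S}, whose path on
$[0,n\delta]$ is known after $n$ cycles. Stop after the first cycle with
$\rho^*(S)<n\delta$, and report the Bayes estimate for time $\rho^*(S)$. This shows
$\Vd\le v(Q,1)+\delta\le\lambda V+\delta$. Let $\delta\downarrow0$ and
$\lambda\downarrow\kappa$.

\smallskip
(ii) Sufficiency is contained in (i). If the condition fails, there are $U\in\UU$ and a unit
vector $b$ with $c':=h(U)/|Ub|^2<c_0:=h(U_0)/|U_0b|^2\le\infty$. Take
$\mu=N(0,\sigma^2bb^\top)$ and least squares. The minimal costs under the constant controls
$U$ and $U_0$ are $\min_{s\ge0}\{(\sigma^{-2}+s)^{-1}+cs\}$, with $c=c'$ and $c=c_0$
respectively (and $\infty\cdot0=0$). For $\sigma^4>c'$ the first is strictly smaller.

\smallskip
(iii) We construct priors under which one learns, almost for free, in which direction to
look and for how long. The required durations are spread over many scales, so that no
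deterministic schedule gains by taking the directions in turn.

\smallskip\noindent
{\it Step 1: the directions.} Let
$\psi(b):=\max_{Q\in\K}b^\top Qb=\sup_{U\in\UU}|Ub|^2/h(U)$. The set $\{\psi=1\}$ is
compact, and \eqref{kappa} says that
\[
1/\kappa=\max_{Q\in\K}\ \min_{\psi(b)=1}b^\top Qb .
\]
Apply the minimax theorem to $\tr(QC)$, with $Q\in\K$ and $C$ in the compact convex hull of
$\{bb^\top:\psi(b)=1\}$. We obtain finitely many vectors $b_k$ and probabilities $\pi_k>0$
such that
\begin{equation}\label{dual}
\psi(b_k)=1,\qquad\sum_k\pi_k|Ub_k|^2\le h(U)/\kappa\quad\text{for all }U\in\UU .
\end{equation}

\smallskip\noindent
{\it Step 2: the priors.} Fix an integer $L$ and $\delta\in(0,1)$. Let
$\mathsf k,\mathsf l,\eta$ be independent. Here $\mathsf k$ has law $\pi$, $\eta$ is a
symmetric sign, and $\mathsf l\in\{1,\dots,L\}$ satisfies $\P(\mathsf l\ge l)=1/l$. Thus
$\E\,\mathsf l=H_L:=\sum_{l\le L}1/l$.

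For each label $j=(k,l)$, put $\beta_j:=b_k/\sqrt l$, and choose distinct points
$z_j\in\R^d$. With $\mathsf j:=(\mathsf k,\mathsf l)$, let $\mu_n$ be the law of
\[
X=Rz_{\mathsf j}+n\,\eta\,\beta_{\mathsf j},\qquad\text{and put}\quad
\varepsilon_n:=\frac{2\log n}{n^2}.
\]
The number $R=R_n$ is chosen in the next step, and is so large that $X$ determines
$\mathsf j$. Asymptotic notation refers to $n\to\infty$, with $L$ and $\delta$ fixed.

\smallskip\noindent
{\it Step 3: a feedback policy.} Begin with a deterministic phase of cost at most $n^{-2}$
and positive definite information matrix. It yields an unbiased Gaussian estimate of $X$
whose covariance does not depend on $R$. Guess the label $j=(k,l)$ by taking the nearest
point $Rz_j$. For fixed $n$, the probability of a wrong guess decays faster than any power
of $R$.

Next apply a constant control $U$, fixed in advance for each $k$, with
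$h(U)\le(1+\delta)|Ub_k|^2$. Measuring $t$ and $Y$ from the start of this phase, stop when
\[
\zeta(t):=n(U\beta_j)^\top\big(Y(t)-tRUz_j\big)
\]
reaches $\pm2\log n$, and report $Rz_j+n\beta_j\,\mathrm{sgn}\,\zeta$. Given $X$ and the
first phase, $\zeta$ is a Brownian motion with variance rate $w:=n^2|U\beta_j|^2$ and
constant drift.

If the guess is right, the drift is $\eta w$. The mean duration is then at most
$2\log n/w$, which costs at most $(1+\delta)l\varepsilon_n$. The sign is wrong with
probability at most $n^{-4}$, which contributes $O(n^{-2})$ to the loss. If the guess is
wrong, the mean duration is at most $(2\log n)^2/w$ whatever the drift, and the loss grows
at most quadratically in $R$. Choose $R$ so that wrong guesses contribute at most $n^{-2}$.
Then
\begin{equation}\label{up}
V(\mu_n)\le\big((1+\delta)H_L+o(1)\big)\,\varepsilon_n .
\end{equation}

\smallskip\noindent
{\it Step 4: the information that must be collected.} For each $n$, take a policy with
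deterministic control and cost at most $\Vd(\mu_n)+n^{-2}$. By (i) and \eqref{up}, this cost
is $O(\varepsilon_n)$. We claim that the probability of the event
\[
E_n:=\big\{b_{\mathsf k}^\top A(\tau)b_{\mathsf k}<(1-\delta)\,\varepsilon_n\,\mathsf l\big\}
=\big\{\alpha<2(1-\delta)\log n\big\},\qquad
\alpha:=n^2\beta_{\mathsf j}^\top A(\tau)\beta_{\mathsf j},
\]
tends to zero.

Apply \eqref{bayes} conditionally on $\mathsf j$. Given $\mathsf j$ and $\F(\tau)$, the
log-odds of $\eta=1$ are $2\zeta$, where now
$\zeta:=\eta\alpha+n\beta_{\mathsf j}^\top M(\tau)$. The conditional mean square error is
therefore at least
\[
n^2|\beta_{\mathsf j}|^2/\cosh^2\zeta\ \ge\ n^2|\beta_{\mathsf j}|^2e^{-2|\zeta|}.
\]
Stop the martingale $n\beta_{\mathsf j}^\top M$ when its bracket reaches $2\log n$.
\textsc{Chebyshev}'s inequality then gives
\[
\P^U\big(E_n,\ |n\beta_{\mathsf j}^\top M(\tau)|>\delta\log n\big)\le\frac{2}{\delta^2\log n}.
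\]
On the rest of $E_n$ we have $|\zeta|\le(2-\delta)\log n$, so the conditional error is at
least $n^{2\delta-2}\min_j|\beta_j|^2$. As the expected error is $O(\varepsilon_n)$, this
part of $E_n$ has probability $O(n^{-2\delta}\log n)$. The claim follows.

\smallskip\noindent
{\it Step 5: the cost of collecting it.} Put $\varepsilon':=(1-\delta)\varepsilon_n$. Let
$t(y)\le\infty$ be the deterministic time at which the running cost reaches
$\varepsilon'y$, and let $w_k(y):=b_k^\top A(t(y))b_k/\varepsilon'$. By \eqref{dual},
\[
w_k(y)\le y,\qquad\sum_k\pi_kw_k(y)\le y/\kappa .
\]
Outside $E_n$, the inequality $\mathsf l>w_{\mathsf k}(y)$ implies $\tau>t(y)$. Also
$\P(\mathsf l>w)\ge1/(1+w)$ for $0\le w<L$. Using \textsc{Jensen}'s inequality, we obtain
\begin{align*}
\frac1{\varepsilon'}\,\E\int_0^\tau h(U(t))\ud t
&\ge\int_0^L\Big(\sum_k\frac{\pi_k}{1+w_k(y)}-\P^U(E_n)\Big)\ud y\\
&\ge\int_0^L\frac{\mathrm dy}{1+y/\kappa}-o(1)=\kappa\log(1+L/\kappa)-o(1).
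\end{align*}
Together with \eqref{up}, this yields
\[
\liminf_{n\to\infty}\frac{\Vd(\mu_n)}{V(\mu_n)}
\ge\kappa\cdot\frac{1-\delta}{1+\delta}\cdot\frac{\log(1+L/\kappa)}{H_L}.
\]
Let $\delta\downarrow0$ and $L\to\infty$. The opposite inequality is (i).
\end{proof}

\subsection{Stopping Fast}

We now add the assumption that the optimal controls found above use all the available power.

\begin{theorem}\label{thmC}
(i) In the setting of Theorem \ref{thmA}(i), suppose that $\sum_i|Ue_i|^2/a_i\le1$ on
$\UU$. Then the serial policy has the smallest expected duration among optimal policies.
If moreover the loss is least-squares and each $\mu^i$ has positive variance, then every
optimal policy $(U,\tau,D)$ satisfies
\begin{equation}\label{fast}
\P^*(\tau^*>t)\le\P^U(\tau>t),\qquad 0\le t<\infty .
\end{equation}

\noindent
(ii) Let $(\mu,\phi)$ be any admissible pair. Suppose that \eqref{SQ2} holds with
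$\lambda=1$, and that $U^\top U\preceq U_0^\top U_0$ on $\UU$. Then every optimal policy
satisfies \eqref{fast}, where $\P^*$ and $\tau^*$ now refer to the constant control $U_0$
and its smallest optimal stopping time.
\end{theorem}

\begin{proof}
(i) An optimal policy attains equality in \eqref{sum}. By the power constraint and
Proposition \ref{reveal},
\[
\tau\ \ge\ \sum_i\frac{A_{ii}(\tau)}{a_i}\ \ge\ \sum_i\frac{\rho_i^*(S_i)}{a_i}.
\]
The last sum has the same mean as $\tau^*$. Under the additional assumptions its terms are
independent, by Proposition \ref{rigid}, so it has the same law as $\tau^*$.

(ii) An optimal policy attains equality in Proposition \ref{complete}, with
$Q=U_0^\top U_0$ and $c=h(U_0)$. Since $\|UQ^{-1/2}\|\le1$ on $\UU$, we have
$\tau\ge\Gamma(\tau)$.
\end{proof}

\begin{remark}
It is asked in \cite{EK} how far the scalar analysis extends to the one-sided criterion
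$\E(X-\widehat X(\tau))^+$, where $\widehat X$ is the posterior mean. When $d=1$, the
construction \eqref{Si} gives the observer no additional information before $\tau$. This
criterion therefore equals $\E\,r(A(\tau),Z(\tau))$, with
$r(s,z):=\int(x-G(s,z))^+\mu_{s,z}(\mathrm dx)$. If $\mu$ has a finite mean, the proofs of
Lemma \ref{exist} and of the second inequality in \eqref{chain} apply to this $r$. So a
minimizer $u_0$ of $h(u)/u^2$ on $(0,1]$ is again an optimal constant control, and
\eqref{fast} holds when $u_0=1$.
\end{remark}

\section{Examples}\label{sec6}

In the first two examples the loss is least-squares, $\UU=\{0<|U|\le1\}$ and $h(U)=c|U|^2$.

\subsection{Gaussian Priors}

Let $\mu$ be Gaussian, with covariance eigenvalues $\sigma_i^2>0$. The problem is invariant
under rotations, so Theorem \ref{thmA} applies in an eigenbasis. It gives the familiar
water-filling rule
\[
\rho_i^*=s_i^\circ=\big(c^{-1/2}-\sigma_i^{-2}\big)^+,\qquad
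V=\sum_i\big(\min(\sigma_i^2,\sqrt c\,)+c\rho_i^*\big).
\]
Every control that ends with $A(\tau)=\diag(\rho_i^*)$ is optimal. For instance, with $d=2$
and equal variances, one may observe first $(X_1+X_2)/\sqrt2$ and then $(X_1-X_2)/\sqrt2$.
So the boundedness assumption in Proposition \ref{rigid}(i) cannot be dropped.

\subsection{Bernoulli Priors}

Let $\mu$ be uniform on $\{-\beta,\beta\}^d$. In the scalar problem it is optimal to stop
when the posterior mean $\beta\tanh(\beta S)$ leaves a symmetric interval
\cite[Section 4]{EKV}. The exit time of $\beta S$ from $(-\ell,\ell)$ has mean
$\beta^{-2}\ell\tanh\ell$. Hence the minimal cost over all feedback controls is
\[
V=d\cdot\min_{\ell\ge0}\Big\{\frac{\beta^2}{\cosh^2\ell}+\frac{c}{\beta^2}\,\ell\tanh\ell\Big\}.
\]
In contrast to the Gaussian case, Proposition \ref{rigid}(i) shows that every optimal
policy keeps $A(\cdot)$ diagonal. With a single channel ($m=1$), it must therefore observe
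exactly one component at almost every time before $\tau$.

\subsection{Costs Given by Matrix Norms}

Let $m=d$, $\UU=\{0<\|U\|\le1\}$ and $h(U)=c\,\|U^\top U\|_q$, where $\|\cdot\|_q$ is the
$\ell^q$ norm of the eigenvalues and $1\le q\le\infty$. Every $Q\in\K$ satisfies
$\|Q\|_q\le1/c$, and $\K$ contains $bb^\top/c$ for each unit vector $b$. If $\lambda Q$
dominates $\K$, then $\lambda Q\succeq I/c$, and so $\lambda\ge d^{1/q}$. The full-bang
control $U_0=I$ satisfies \eqref{SQ2} with this value of $\lambda$. Hence
\[
\kappa=d^{1/q}.
\]
If one pays for the peak intensity ($q=\infty$), full-bang control is optimal and fastest
for every admissible prior and loss, in every dimension. If one pays for the total energy
($q=1$), it is optimal up to the factor $d$. No smaller factor is valid for all priors,
even for deterministic schedules tailored to the prior.

\begin{thebibliography}{99}

\bibitem{ACD}
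\textsc{Arias-Castro, E., Cand\`es, E.J. \& Davenport, M.A.} (2013)
On the fundamental limits of adaptive sensing.
{\it IEEE Trans. Inform. Theory} {\bf 59}, 472--481.

\bibitem{BC}
\textsc{Baxter, J.R. \& Chacon, R.V.} (1977) Compactness of stopping times.
{\it Z. Wahrsch. Verw. Gebiete} {\bf 40}, 169--181.

\bibitem{CGG}
\textsc{Campbell, S., Gaitsgori, G. \& Groenewald, R.} (2025)
A sequential testing problem with signal control. arXiv:2509.18209.

\bibitem{Ch}
\textsc{Chernoff, H.} (1959) Sequential design of experiments.
{\it Ann. Math. Statist.} {\bf 30}, 755--770.

\bibitem{dH}
\textsc{de Heide, R.} (2026)
Statistical reduction before the target is known: two boundary results. arXiv:2609.05286.

\bibitem{Dv}
\textsc{Dvoretzky, A.} (1963) On the oscillation of the Brownian motion process.
{\it Israel J. Math.} {\bf 1}, 212--214.

\bibitem{EK}
\textsc{Ekstr\"om, E. \& Karatzas, I.} (2021)
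A sequential estimation problem with control and discretionary stopping. arXiv:2110.14366.

\bibitem{EKV}
\textsc{Ekstr\"om, E., Karatzas, I. \& Vaicenavicius, J.} (2022)
Bayesian sequential least-squares estimation for the drift of a Wiener process.
{\it Stochastic Process. Appl.} {\bf 145}, 335--352.

\bibitem{EV}
\textsc{Ekstr\"om, E. \& Vaicenavicius, J.} (2016)
Optimal liquidation of an asset under drift uncertainty.
{\it SIAM J. Financial Math.} {\bf 7}, 357--381.

\bibitem{EW}
\textsc{Ekstr\"om, E. \& Wang, Y.} (2020)
Multi-dimensional sequential testing and detection. arXiv:2009.02226.

\bibitem{ElK}
\textsc{El Karoui, N.} (1981) Les aspects probabilistes du contr\^ole stochastique.
{\it Lecture Notes in Mathematics} {\bf 876}, 73--238.

\bibitem{KS}
\textsc{Karatzas, I. \& Shreve, S.E.} (1991)
{\it Brownian Motion and Stochastic Calculus.} Second Edition, Springer, New York.

\bibitem{KW}
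\textsc{Kiefer, J. \& Wolfowitz, J.} (1960) The equivalence of two extremum problems.
{\it Canad. J. Math.} {\bf 12}, 363--366.

\bibitem{LMS}
\textsc{Liang, A., Mu, X. \& Syrgkanis, V.} (2022)
Dynamically aggregating diverse information. {\it Econometrica} {\bf 90}, 47--80.

\bibitem{PS}
\textsc{Peskir, G. \& Shiryaev, A.N.} (2006)
{\it Optimal Stopping and Free-Boundary Problems.} Birkh\"auser, Basel.

\end{thebibliography}
\end{document}
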